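\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\FE}{\textup{FE}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\title{A short proof of error estimates for a statistical finite element method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karvonen, Cirak and Girolami bounded the expected $L^2$-error of the statistical finite element (statFEM) posterior mean when noisy data come from a deterministic solution of a second-order elliptic equation. Their proof uses a sampling inequality, metric entropy, small ball probabilities and posterior contraction theory. We give a proof of about a page whose only analytic inputs are elliptic regularity and the Sobolev inequality on a ball. It needs fewer hypotheses, applies pointwise and improves the rate from $n^{-1/2+d/(4k)}$ to $n^{-1/2+d/(4k+8)}$, where $n$ is the number of data, $d$ the dimension and $k$ the smoothness of the source term. The same two lemmas give the convergence rates for noiseless data, finite element discretisation and a discrepancy term. One further bound in the original article, for a discrepancy term and points that are not quasi-uniform, is shown to be false as stated.
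\end{abstract}

\section{Introduction}

The statistical finite element method \cite{Girolami2021} combines a partial differential equation with measurements of its solution. In its basic form, the source term of a linear equation $\Lc u=f$ on $\Omega\subset\R^d$ is given a Gaussian process (GP) prior. The resulting prior for $u$ is approximated by finite elements and then conditioned on the data.

Karvonen, Cirak and Girolami \cite{KCG} asked how well the posterior mean $m_{u\mid Y}$ recovers a fixed solution $u_t$ from noisy values at $n$ points. Let $h$ be the fill-distance of the points, and let the prior and the true source have Sobolev smoothness $k>d/2$. Their main theorem \cite[Theorem~1]{KCG} states that
\begin{equation}\label{eq:KCG}
 \E\norm{u_t-m_{u\mid Y}}_{L^2(\Omega)}\le C\big(h^{k+2}\sqrt n+h^{d/2}n^{d/(4k)}\big).
\end{equation}
To prove it, they identify the reproducing kernel Hilbert space (RKHS) of the induced prior and use a sampling inequality \cite{Arcangeli2007} to pass to the error at the data. They then transfer entropy and approximation bounds through $\Lc^{-1}$ by means of the maximum principle, convert entropy into small ball probabilities \cite{LiLinde1999}, and apply a contraction theorem \cite{VaartZanten2011,Wynne2021}. This article shows that all of these steps can be omitted.

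\subsection{Contributions}

Our proof has two steps.
\begin{itemize}
\item Lemma~\ref{lem:local} shows that the $L^2$-norm in the Sobolev inequality on a ball can be replaced by a sum over the data in that ball. Moving each point to a nearby datum costs a small multiple of the gradient, and the same Sobolev inequality absorbs this cost.
\item Lemma~\ref{lem:variance} applies this to the posterior covariance function, on one ball of radius $h^{d/(2k+4)}$. The result is a bound on the posterior variance, which dominates the mean squared error up to a constant.
\end{itemize}
Together they give Theorem~\ref{thm:exact}, which is stronger than \eqref{eq:KCG}. Theorems~\ref{thm:noiseless}--\ref{thm:disc-fe} then recover or improve the other estimates in Theorems~2--5 of \cite{KCG}, with one exception. The exception is the first of the two bounds in \cite[Theorem~4]{KCG}, which Proposition~\ref{prop:counter} disproves.

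\subsection{Related work}

The closest earlier argument that we know is due to Tuo and Zou \cite{TuoZou2024}. They express the bias and variance of kernel ridge regression through the residual of a noiseless problem, and obtain the same pointwise exponent as ours for Sobolev kernels. The algebra in Lemma~\ref{lem:variance} is a form of their Lemma~1; see also \cite{Kanagawa2018} for the posterior variance as a worst-case error. Their method could be adapted to statFEM and would already avoid small ball probabilities. It takes two further inputs: a global sampling inequality, which they assume and verify separately for quasi-uniform and random points, and a multiplicative interpolation inequality for point evaluation. Our simplification is to replace both by Lemma~\ref{lem:local}, which we prove in a few lines.

We claim no priority for the order of the posterior variance. The exponent also appears in \cite{Pauwels2018}, related results for noisy GP regression are in \cite{Wang2021}, and Kim, Hong and Lee \cite[Theorem~1]{Kim2026} relate the posterior variance to the fill-distance when the RKHS embeds in a Sobolev space.

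Lemma~\ref{lem:local} belongs to the family of sampling inequalities \cite{MadychPotter1985,Madych2006,Arcangeli2007}. Absorbing a nearest-point error is the idea behind norming sets \cite{Jetter1999}, where it is applied to polynomials and followed by polynomial reproduction and local polynomial approximation. We apply it directly to the Sobolev function, which is possible because the two derivatives gained from $\Lc^{-1}$ make its gradient bounded. For misspecified smoothness we compare the truth with a band-limited function, as in \cite{NWW2006}.

\section{Statistical finite element methods}

The setting is that of \cite{KCG}. Let $\Omega\subset\R^d$ be open and bounded, and let
\[
 \Lc u=-\sum_{i,j=1}^d\partial_i(a_{ij}\partial_ju)+\sum_{i=1}^db_i\partial_iu+cu
\]
be uniformly elliptic with $a_{ij}=a_{ji}$. As in \cite{KCG}, all orders of smoothness are integers.

\begin{assumption}[Regularity of order $k>d/2$]\label{ass:reg}
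The boundary $\partial\Omega$ is $C^{k+2}$ and $a_{ij},b_i,c\in C^{k+1}(\bar\Omega)$. For each $f\in H^k(\Omega)$, the problem $\Lc u=f$ in $\Omega$, $u=0$ on $\partial\Omega$, has exactly one classical solution, denoted $\Lc^{-1}f$.
\end{assumption}

Unique solvability is a standing assumption in \cite[Section~3.1]{KCG}. The true response is $u_t=\Lc^{-1}f_t$ for a deterministic source $f_t$. At distinct points $X=\{x_1,\dots,x_n\}\subset\Omega$ we observe
\[
 Y=u_t(X)+\varepsilon,\qquad \varepsilon\sim\mathrm N(0,\sigma^2I_n),\qquad\sigma>0,
\]
where $v(X)$ is the vector of the values $v(x_i)$. Expectations are over $\varepsilon$.

\subsection{Gaussian process inference}

A GP prior for $u_t$ with mean $\mu$ and covariance kernel $R$ has the posterior mean
\begin{equation}\label{eq:post}
 \widehat m[\mu,R](x)=\mu(x)+w(x)^\top\big(Y-\mu(X)\big),\qquad w(x)=\big(R(X,X)+\sigma^2I_n\big)^{-1}R(X,x).
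\end{equation}
In statFEM the source has the prior $\mathrm{GP}(m,K)$. The induced mean and covariance of the response are $m_u=\Lc^{-1}m$ and $K_u(x,y)=\Lc_x^{-1}\Lc_y^{-1}K(x,y)$. The exact posterior mean is $m_{u\mid Y}=\widehat m[m_u,K_u]$.

\subsection{Finite element posterior}

A Galerkin method with $n_\FE$ basis functions produces approximations $m_u^\FE$ and $K_u^\FE$, and we put $m_{u\mid Y}^\FE=\widehat m[m_u^\FE,K_u^\FE]$. We use only that $K_u^\FE$, being a covariance kernel, is positive-semidefinite, together with Assumption~2 of \cite{KCG}:

\begin{assumption}[Finite element error]\label{ass:fe}
There are $C,q>0$ such that, for all $n_\FE$,
\[
 \sup_{x\in\Omega}\abs{m_u(x)-m_u^\FE(x)}+\sup_{x,y\in\Omega}\abs{K_u(x,y)-K_u^\FE(x,y)}\le Cn_\FE^{-q}.
\]
\end{assumption}

\subsection{The discrepancy term}

Model error is represented by adding an independent process $\mathrm{GP}(m_d,K_d)$ to the response. The posterior means are then
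\[
 m_{d;u\mid Y}=\widehat m[m_u+m_d,K_u+K_d],\qquad m_{d;u\mid Y}^\FE=\widehat m[m_u^\FE+m_d,K_u^\FE+K_d].
\]

\section{Main results}

We write $\Hc(K)\simeq H^k(\Omega)$ if the RKHS of $K$ equals $H^k(\Omega)$ with an equivalent norm. The fill-distance and the separation radius are
\[
 h=\sup_{x\in\Omega}\min_i\norm{x-x_i}_2,\qquad q_X=\tfrac12\min_{i\ne j}\norm{x_i-x_j}_2.
\]
The letter $C$ denotes positive constants that may depend on $\Omega$, $\Lc$, $\sigma$, $f_t$, the priors and the constants in the hypotheses, but not on $X$, $n$ or $n_\FE$. Proofs are in Section~\ref{sec:proofs}.

\subsection{Exact posterior}

\begin{theorem}\label{thm:exact}
Let $k>d/2$ and $s=k+2$. Suppose that Assumption~\ref{ass:reg} holds, that $\Hc(K)\simeq H^k(\Omega)$ and that $m,f_t\in H^k(\Omega)$. Then, for every $X$,
\begin{equation}\label{eq:pointwise}
 \sup_{x\in\Omega}\big(\E\abs{u_t(x)-m_{u\mid Y}(x)}^2\big)^{1/2}\le Ch^{d/2-d^2/(4s)}\le Ch^{d/2}n^{d/(4s)}.
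\end{equation}
The same bounds hold for $\E\norm{u_t-m_{u\mid Y}}_{L^2(\Omega)}$. In particular, if $h=O(n^{-1/d})$, then
\[
 \E\norm{u_t-m_{u\mid Y}}_{L^2(\Omega)}\le Cn^{-1/2+d/(4s)}.
\]
\end{theorem}

\begin{remark}
Since $s>k$, this implies \eqref{eq:KCG} and the rate $n^{-1/2+d/(4k)}$, which are the two assertions of \cite[Theorem~1]{KCG}. The additional hypotheses made there, $c\le0$ and $f_t\in H^k(\R^d)\cap C^k(\R^d)$, are not needed.
\end{remark}

\begin{theorem}\label{thm:noiseless}
Under the hypotheses of Theorem~\ref{thm:exact}, but with $\sigma=0$,
\[
 \norm{u_t-m_{u\mid Y}}_{L^2(\Omega)}\le Ch^{k+2}\norm{u_t-m_u}_{H^{k+2}(\Omega)}.
\]
\end{theorem}

\subsection{Finite element posterior}

\begin{theorem}\label{thm:fe}
Add Assumption~\ref{ass:fe} and $h=O(n^{-1/d})$ to the hypotheses of Theorem~\ref{thm:exact}. Then
\[
 \E\norm{u_t-m^\FE_{u\mid Y}}_{L^2(\Omega)}\le C\big(n^{-1/2+d/(4s)}+n_\FE^{-q}\,n^{1+d/(4s)}\big).
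\]
\end{theorem}

\begin{remark}
The second term in \cite[Theorem~3]{KCG} is $n_\FE^{-q}n^{3/2}$ times a factor that is at least $\sigma$. As $d/(4s)<1/2$, Theorem~\ref{thm:fe} implies that result. It also closes a gap: the proof of \cite[Proposition~4]{KCG} bounds the spectral norm of an $n\times n$ matrix with entries of size at most $\eta$ by $\sqrt n\,\eta$, whereas this norm can be $n\eta$.
\end{remark}

\subsection{Inclusion of a discrepancy term}

The points are called quasi-uniform if $h\le Cq_X$. By comparing volumes, both $h$ and $q_X$ are then of exact order $n^{-1/d}$.

\begin{theorem}\label{thm:disc}
Let $k_1\ge r-2\ge k_2>d/2$ and $\tau=k_2+2$. Suppose that Assumption~\ref{ass:reg} holds with $k=k_1$, that $\Hc(K)\simeq H^{k_1}(\Omega)$ and $\Hc(K_d)\simeq H^r(\Omega)$, and that $m,f_t\in H^{k_2}(\Omega)$ and $m_d\in H^\tau(\Omega)$. For quasi-uniform points,
\[
 \E\norm{u_t-m_{d;u\mid Y}}_{L^2(\Omega)}\le C\big(n^{-\tau/(2r)}+n^{-1/2+d/(4r)}\big).
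\]
\end{theorem}

\begin{theorem}\label{thm:disc-fe}
If Assumption~\ref{ass:fe} also holds, then
\[
 \E\norm{u_t-m^\FE_{d;u\mid Y}}_{L^2(\Omega)}\le C\big(n^{-\tau/(2r)}+n^{-1/2+d/(4r)}+n_\FE^{-q}\,n^{1+d/(4r)}\big).
\]
\end{theorem}

The corresponding bounds in \cite[Theorems~4 and~5]{KCG} contain the term $n^{-1/2+\kappa}$, where $\kappa=\max\{1/2-\tau/(2r),\,d/(4\tau)\}$. They follow from ours because $r\ge\tau$. For arbitrary points, \cite[Theorem~4]{KCG} also asserts that
\begin{equation}\label{eq:false}
 \E\norm{u_t-m_{d;u\mid Y}}_{L^2(\Omega)}\le C\big(h^\tau(h/q_X)^{r-\tau}+\sqrt n\,h^r+n^\kappa h^{d/2}\big).
\end{equation}
This does not hold under the hypotheses given there.

\begin{proposition}\label{prop:counter}
Let $\Omega=(-1,1)$, $\Lc u=-u''$, $m=f_t=0$ and $(k_1,r,k_2)=(2,4,1)$, with any kernels as in Theorem~\ref{thm:disc}. There is $m_d\in H^3(\Omega)$ for which \eqref{eq:false} holds with no constant independent of $X$.
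\end{proposition}

\section{Concluding remarks}

The proofs use only that the noise variables are centred and uncorrelated with variance $\sigma^2$. In Theorem~\ref{thm:exact} the differential equation serves only to provide a bounded map into $H^s(\Omega)$ with $s>d/2+1$. This inequality is what permits the short proof of Lemma~\ref{lem:local}. It is automatic for statFEM, but it would exclude the roughest Mat\'ern priors in ordinary GP regression. The improved rate is still slower than $n^{-s/(2s+d)}$, the minimax $L^2$-rate over balls in $H^s(\Omega)$.

\section{Proofs}\label{sec:proofs}

\subsection{Standard facts}

Let $\abs{v}_{H^s}$ be the Sobolev seminorm formed from the derivatives of order exactly $s$. We use three textbook facts.

\emph{Sobolev inequality.} If $0\le j<s-d/2$ and $B$ is a ball of radius $\delta$, then every $v\in H^s(B)$ is in $C^j(\bar B)$ and
\begin{equation}\label{eq:sobolev}
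 \delta^j\norm{D^jv}_{L^\infty(B)}\le C\delta^{-d/2}\big(\norm{v}_{L^2(B)}+\delta^s\abs{v}_{H^s(B)}\big),
\end{equation}
where $C$ depends only on $d$ and $s$. This is the inequality on the unit ball \cite[Theorems~4.12 and~5.2]{AdamsFournier2003}, rescaled.

\emph{Interior balls.} Because $\partial\Omega$ is compact and $C^2$, there is $\delta_0>0$ such that, for every $\delta\le\delta_0$, each point of $\Omega$ lies in an open ball $B\subset\Omega$ of radius $\delta$.

\emph{Elliptic regularity.} Under Assumption~\ref{ass:reg}, the map $\Lc^{-1}\colon H^j(\Omega)\to H^{j+2}(\Omega)$ is bounded for $d/2<j\le k$ \cite[Section~6.3, Theorem~5]{Evans1998}. The cited theorem concerns weak solutions. It places them in $H^{j+2}(\Omega)\subset C^2(\bar\Omega)$, so they are classical. Hence they are unique, and they exist by the Fredholm alternative.

\subsection{A local sampling inequality}

\begin{lemma}\label{lem:local}
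Let $s>d/2+1$. There is $\Lambda>1$, depending only on $d$ and $s$, such that for every open ball $B\subset\Omega$ of radius $\delta\ge\Lambda h$ and every $v\in H^s(B)$,
\[
 \norm{v}_{L^\infty(B)}\le C\delta^{-d/2}\big(\delta^s\abs{v}_{H^s(B)}+h^{d/2}\norm{v(X\cap B)}_2\big).
\]
\end{lemma}

\begin{proof}
Put $Q=\norm{v}_{L^\infty(B)}+\delta\norm{\nabla v}_{L^\infty(B)}$, which is finite. Each $y\in B$ lies in a closed ball of radius $h$ contained in $B$, and that ball contains some $x_i$. The mean value theorem gives $\abs{v(y)}\le\abs{v(x_i)}+2hQ/\delta$. A given $x_i$ is used only for points $y$ within distance $2h$ of it, so squaring and integrating over $B$ yields
\[
 \norm{v}_{L^2(B)}\le Ch^{d/2}\norm{v(X\cap B)}_2+C\delta^{d/2}(h/\delta)\,Q.
\]
Insert this in \eqref{eq:sobolev} with $j=0$ and $j=1$:
\[
 Q\le C\delta^{-d/2}\big(\delta^s\abs{v}_{H^s(B)}+h^{d/2}\norm{v(X\cap B)}_2\big)+C(h/\delta)\,Q.
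\]
For $\Lambda$ large enough, the last term is at most $Q/2$ and can be moved to the left.
\end{proof}

\subsection{The posterior variance}

Let $\Fc$ be a Hilbert space and $T\colon\Fc\to H^s(\Omega)$ a bounded linear map, where $s>d/2+1$. Let $\ell_x\in\Fc$ represent the bounded functional $f\mapsto Tf(x)$, and define the kernel
\[
 R(x,y)=\langle\ell_x,\ell_y\rangle=T\ell_y(x).
\]
Fix $x\in\Omega$, let $w=w(x)$ be as in \eqref{eq:post}, and put $\psi=\ell_x-\sum_iw_i\ell_{x_i}$. Then
\begin{equation}\label{eq:psi}
 \langle f,\psi\rangle=Tf(x)-w^\top Tf(X)\qquad\text{for all }f\in\Fc.
\end{equation}

\begin{lemma}\label{lem:variance}
The quantity $P=(\norm{\psi}^2+\sigma^2\norm{w}_2^2)^{1/2}$ satisfies, uniformly in $x$,
\[
 P\le Ch^{d/2-d^2/(4s)}\le Ch^{d/2}n^{d/(4s)}.
\]
\end{lemma}

\begin{proof}
Let $v=T\psi=R(\cdot,x)-\sum_iw_iR(\cdot,x_i)$, the posterior covariance function. The definition of $w$ gives $v(X)=\sigma^2w$, and then \eqref{eq:psi} with $f=\psi$ gives $\norm{\psi}^2=v(x)-\sigma^2\norm{w}_2^2$. Thus
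\[
 v(x)=P^2,\qquad\norm{v}_{H^s(\Omega)}\le CP,\qquad\norm{v(X)}_2\le\sigma P.
\]
Set $\delta=h^{d/(2s)}$, so that $\delta^s=h^{d/2}$. Since $d<2s$, there is $h_0>0$ such that $\Lambda h\le\delta\le\delta_0$ whenever $h\le h_0$. In that case Lemma~\ref{lem:local}, on a ball containing $x$, gives
\[
 P^2=v(x)\le C\delta^{-d/2}h^{d/2}P=Ch^{d/2-d^2/(4s)}P,
\]
which is the first inequality. If $h>h_0$, it follows from $P^2=v(x)\le C\norm{v}_{H^s(\Omega)}\le CP$. The second inequality holds because $n$ closed balls of radius $h$ cover $\Omega$, so that $h^{-d}\le Cn$.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $\Fc=\Hc(K)$ and $T=\Lc^{-1}$, which is bounded into $H^s(\Omega)$ by elliptic regularity. The reproducing property gives $\ell_y(z)=\langle K(\cdot,z),\ell_y\rangle=\Lc_y^{-1}K(y,z)$, so $R=K_u$. With $f=f_t-m$, equations \eqref{eq:post} and \eqref{eq:psi} give
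\[
 u_t(x)-m_{u\mid Y}(x)=\langle f,\psi\rangle-w^\top\varepsilon.
\]
Therefore
\[
 \E\abs{u_t(x)-m_{u\mid Y}(x)}^2=\langle f,\psi\rangle^2+\sigma^2\norm{w}_2^2\le\max\{1,\norm{f}^2\}\,P^2,
\]
and Lemma~\ref{lem:variance} proves \eqref{eq:pointwise}. Integration over $\Omega$ and Jensen's inequality give the $L^2$-bounds.
\end{proof}

This completes the proof of the main theorem. For Theorems~\ref{thm:noiseless} and~\ref{thm:disc} we note that Lemma~\ref{lem:local} implies the usual global sampling inequality: for $s>d/2+1$ and $v\in H^s(\Omega)$,
\begin{equation}\label{eq:global}
 \norm{v}_{L^2(\Omega)}\le C\big(h^s\norm{v}_{H^s(\Omega)}+h^{d/2}\norm{v(X)}_2\big).
\end{equation}
This is trivial if $\Lambda h>\delta_0$. Otherwise take $\delta=\Lambda h$ and let $U_x$ be the set of points of $\Omega$ within distance $2\delta$ of $x$. The lemma gives
\[
 v(x)^2\le Ch^{2s-d}\abs{v}_{H^s(U_x)}^2+C\norm{v(X\cap U_x)}_2^2.
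\]
Integrating in $x$ proves \eqref{eq:global}, since each point belongs to $U_x$ for a set of $x$ of measure at most $Ch^d$.

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
Keep $\Fc$, $T$ and $f$ as above. The range of $T$ contains $C_c^\infty(\Omega)$, so the $\ell_{x_i}$ are linearly independent and $K_u(X,X)$ is invertible. If $\Pi$ is the orthogonal projection onto their span, then $u_t-m_{u\mid Y}=T(f-\Pi f)$. This function vanishes on $X$. Its $H^s$-norm is at most $C\norm{f}\le C\norm{u_t-m_u}_{H^s(\Omega)}$, because $f=\Lc(u_t-m_u)$. Now apply \eqref{eq:global}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fe}]
Write $(\mu,R)$ for the exact prior moments and $(\tilde\mu,\tilde R)$ for their finite element approximations. Define
\[
 \alpha=\big(\tilde R(X,X)+\sigma^2I_n\big)^{-1}\big(Y-\tilde\mu(X)\big),\qquad
 \Delta=\tilde\mu-\mu+\sum_{i=1}^n\alpha_i(\tilde R-R)(\cdot,x_i).
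\]
Then $\widehat m[\tilde\mu,\tilde R]=\mu+\sum_i\alpha_iR(\cdot,x_i)+\Delta$ and $(R(X,X)+\sigma^2I_n)\alpha=Y-\mu(X)-\Delta(X)$. Eliminating $\alpha$ gives
\[
 \widehat m[\tilde\mu,\tilde R](x)-\widehat m[\mu,R](x)=\Delta(x)-w(x)^\top\Delta(X).
\]
The kernel $\tilde R$ is positive-semidefinite, and $u_t$ and $\tilde\mu$ are bounded uniformly in $n_\FE$. Hence $\E\norm{\alpha}_1\le\sqrt n\,\sigma^{-2}\,\E\norm{Y-\tilde\mu(X)}_2\le Cn$, and Assumption~\ref{ass:fe} gives $\E\sup_\Omega\abs{\Delta}\le Cn_\FE^{-q}n$. By Lemma~\ref{lem:variance} and $h=O(n^{-1/d})$ we have $\norm{w(x)}_1\le\sqrt n\,P/\sigma\le Cn^{d/(4s)}$. Consequently
\begin{equation}\label{eq:perturb}
 \E\sup_\Omega\big\lvert\widehat m[\tilde\mu,\tilde R]-\widehat m[\mu,R]\big\rvert\le Cn_\FE^{-q}\,n^{1+d/(4s)}.
\end{equation}
Theorem~\ref{thm:exact} and the triangle inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
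Take $\Fc=\Hc(K)\oplus\Hc(K_d)$ and $T(f_1,f_2)=\Lc^{-1}f_1+f_2$. This map is bounded into $H^r(\Omega)$ and has $R=K_u+K_d$, so Lemma~\ref{lem:variance} applies with $s=r$. Put $g=u_t-m_u-m_d\in H^\tau(\Omega)$ and $Sg(x)=w(x)^\top g(X)$. The error is $g-Sg-w^\top\varepsilon$, and the lemma bounds the expected $L^2$-norm of $w^\top\varepsilon$ by $Cn^{-1/2+d/(4r)}$. It remains to bound $g-Sg$.

By the normal equations, $Sg=T\hat f$, where $\hat f$ minimises $\norm{g(X)-Tf(X)}_2^2+\sigma^2\norm{f}^2$ over $\Fc$. Comparison with $f=(0,\varphi)$ shows that
\begin{equation}\label{eq:compare}
 \norm{(g-Sg)(X)}_2+\norm{Sg}_{H^r(\Omega)}\le C\big(\norm{(g-\varphi)(X)}_2+\norm{\varphi}_{H^r(\Omega)}\big)\quad\text{for all }\varphi\in H^r(\Omega).
\end{equation}
Extend $g$ to $H^\tau(\R^d)$ \cite[Theorem~5.24]{AdamsFournier2003}. Let $\delta=n^{-1/(2r)}$ and obtain $\varphi$ by restricting the Fourier transform of $g$ to $\norm{\xi}_2\le1/\delta$. By Plancherel's theorem, with norms over $\R^d$,
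\[
 \norm{\varphi}_{H^r}\le C\delta^{\tau-r}=C\sqrt n\,\delta^\tau,\qquad\norm{g-\varphi}_{L^2}+\delta^\tau\abs{g-\varphi}_{H^\tau}\le C\delta^\tau.
\]
Apply \eqref{eq:sobolev}, with $j=0$ and order $\tau$, to $g-\varphi$ on the balls of radius $\delta$ centred at the $x_i$. No point lies in more than $(1+\delta/q_X)^d\le Cn\delta^d$ of these balls, so summing the squares gives $\norm{(g-\varphi)(X)}_2\le C\sqrt n\,\delta^\tau$. By \eqref{eq:compare}, the function $z=\varphi-Sg$ therefore satisfies $\norm{z(X)}_2+\norm{z}_{H^r(\Omega)}\le C\sqrt n\,\delta^\tau$. Now \eqref{eq:global} and $h\le Cn^{-1/d}$ give $\norm{z}_{L^2(\Omega)}\le C\delta^\tau$. Hence $\norm{g-Sg}_{L^2(\Omega)}\le C\delta^\tau=Cn^{-\tau/(2r)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc-fe}]
The derivation of \eqref{eq:perturb} applies to the map $T$ of the previous proof, with $s=r$. Combine it with Theorem~\ref{thm:disc}.
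\end{proof}

\subsection{The counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For large integers $N$, put $\lambda=N^{-1/8}$ and $\delta=N^{-1/7}$. Let $X$ consist of the cluster $\{i\delta/N:0\le i<4N\}$ and the points of $N^{-1}\mathbb Z$ in $\Omega\setminus[0,4\delta)$. Then $n\le6N$, $h\le2/N$, $h/q_X\le4/\delta$ and $\kappa=1/8$, so the right-hand side of \eqref{eq:false} is $O(\lambda^3)$. With $S$ as in the proof of Theorem~\ref{thm:disc}, the left-hand side is at least $\norm{m_d-Sm_d}_{L^2(\Omega)}$ by Jensen's inequality. By the uniform boundedness principle, it suffices to show that $\lambda^{-3}\norm{I-S}_{H^3\to L^2}\to\infty$ as $N\to\infty$.

Fix $\chi\in C_c^\infty(\R)$ equal to one on $[0,4]$, and let $g_a(x)=x^3\chi(x/a)$. Then $\norm{g_a}_{H^j}\le Ca^{7/2-j}$ for $a\le1$ and $j\le4$. The difference $g_\delta-g_\lambda$ vanishes on the cluster, is bounded by $C\lambda^3$, and is non-zero at no more than $CN\lambda$ points of $X$. Inequality \eqref{eq:compare} holds for any $X$, and with $\varphi=g_\lambda$ it shows that $v=Sg_\delta$ satisfies
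\[
 \norm{(g_\delta-v)(X)}_2+\norm{v}_{H^4(\Omega)}\le C\lambda^{-1/2}.
\]
The cluster splits into $N$ quadruples $\{y,y+\delta,y+2\delta,y+3\delta\}$. On one of them, $\abs{v(x)-x^3}\le C(N\lambda)^{-1/2}=o(\delta^3)$. Taking third differences gives a point $\xi\in[0,4\delta]$ with $v'''(\xi)=6+o(1)$. For fixed $\theta\in(0,1)$, apply \eqref{eq:sobolev} with $j=3$ and $s=4$ on the interval of radius $\theta\lambda$ about $\xi$:
\[
 6+o(1)\le C(\theta\lambda)^{-7/2}\norm{v}_{L^2(\Omega)}+C\theta^{1/2}.
\]
Choosing $\theta$ small yields $\norm{v}_{L^2(\Omega)}\ge C^{-1}\lambda^{7/2}$. Since $\norm{g_\delta}_{L^2}=o(\lambda^{7/2})$ and $\norm{g_\delta}_{H^3}\le C\delta^{1/2}$, we conclude that $\lambda^{-3}\norm{I-S}_{H^3\to L^2}\ge C^{-1}(\lambda/\delta)^{1/2}\to\infty$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AdamsFournier2003}
R.~A. Adams, J.~J.~F. Fournier, Sobolev Spaces, 2nd edition, Academic Press, 2003.

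\bibitem{Arcangeli2007}
R.~Arcang\'eli, M.~C. L\'opez de Silanes, J.~J. Torrens, An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing, Numerische Mathematik 107 (2007) 181--211.

\bibitem{Evans1998}
L.~C. Evans, Partial Differential Equations, American Mathematical Society, 1998.

\bibitem{Girolami2021}
M.~Girolami, E.~Febrianto, G.~Yin, F.~Cirak, The statistical finite element method (statFEM) for coherent synthesis of observation data and model predictions, Computer Methods in Applied Mechanics and Engineering 375 (2021) 113533.

\bibitem{Jetter1999}
K.~Jetter, J.~St\"ockler, J.~D. Ward, Error estimates for scattered data interpolation on spheres, Mathematics of Computation 68 (1999) 733--747.

\bibitem{Kanagawa2018}
M.~Kanagawa, P.~Hennig, D.~Sejdinovic, B.~K. Sriperumbudur, Gaussian processes and kernel methods: A review on connections and equivalences, arXiv:1807.02582, 2018.

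\bibitem{KCG}
T.~Karvonen, F.~Cirak, M.~Girolami, Error analysis for a statistical finite element method, arXiv:2201.07543, 2022. Numbering refers to the revised version.

\bibitem{Kim2026}
H.~Kim, J.~Hong, K.~Lee, Exploration strategies for Gaussian process bandit optimization with inference regret guarantees, arXiv:2610.16187, 2026.

\bibitem{LiLinde1999}
W.~V. Li, W.~Linde, Approximation, metric entropy and small ball estimates for Gaussian measures, The Annals of Probability 27 (1999) 1556--1578.

\bibitem{Madych2006}
W.~R. Madych, An estimate for multivariate interpolation II, Journal of Approximation Theory 142 (2006) 116--128.

\bibitem{MadychPotter1985}
W.~R. Madych, E.~H. Potter, An estimate for multivariate interpolation, Journal of Approximation Theory 43 (1985) 132--139.

\bibitem{NWW2006}
F.~J. Narcowich, J.~D. Ward, H.~Wendland, Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions, Constructive Approximation 24 (2006) 175--186.

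\bibitem{Pauwels2018}
E.~Pauwels, F.~Bach, J.-P. Vert, Relating leverage scores and density using regularized Christoffel functions, Advances in Neural Information Processing Systems 31, 2018.

\bibitem{TuoZou2024}
R.~Tuo, L.~Zou, Asymptotic theory for linear functionals of kernel ridge regression, arXiv:2403.04248, 2024.

\bibitem{VaartZanten2011}
A.~van der Vaart, H.~van Zanten, Information rates of nonparametric Gaussian process methods, Journal of Machine Learning Research 12 (2011) 2095--2119.

\bibitem{Wang2021}
W.~Wang, On the inference of applying Gaussian process modeling to a deterministic function, Electronic Journal of Statistics 15 (2021) 5014--5066.

\bibitem{Wynne2021}
G.~Wynne, F.-X. Briol, M.~Girolami, Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness, Journal of Machine Learning Research 22 (2021) 1--40.

\end{thebibliography}

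\end{document}
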